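\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,array,enumerate,cite}

\def\R{\mathbb{R}}
\def\bnu{\boldsymbol{\nu}}
\def\dd{\,\mathrm{d}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Global and Sharp Stability of $L_p$-Regularized Image Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An image reconstructed from finitely many linear measurements with an $L_p$
penalty is known to be a locally Lipschitz function of the data for
$p\in(1,2)$, and a $1/(p-1)$-H\"older function for $p>2$. We improve both
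statements for two classes of data-fidelity terms that contain least squares.
For $p\in(1,2)$, the reconstruction is globally Lipschitz for every
measurement operator, with a constant independent of the regularization
parameter. For $p>2$, the optimal H\"older exponent is $2/p$. For
$p\geq(3+\sqrt5)/2$, regularized least squares is Lipschitz only if the problem
reduces to a finite-dimensional one, and this threshold is sharp.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{reconstructed} image can only be trusted if noise in the
measurements has a limited effect on it. Guarantees of this kind are a main
argument in favor of variational methods. They are most useful when they hold
for continuous-domain images, for data of any amplitude, and for any tuning of
the method.

We consider the variational problem
\begin{equation}\label{eq:problem}
 \min_{f\in L_p(\Omega)}\bigl\{E(y,\bnu(f))+\lambda\norm{f}_p^p\bigr\},
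\end{equation}
where $p\in(1,\infty)$, $\bnu\colon L_p(\Omega)\to\R^M$ is a bounded linear
measurement operator, $y\in\R^M$ is the data, $E$ is a data-fidelity term, and
$\lambda>0$. Write $f_y$ for the solution. The stability of the map
$S\colon y\mapsto f_y$ is expressed by bounds of the form
\begin{equation}\label{eq:holder}
 \norm{f_{y_1}-f_{y_2}}_p\leq C\,|y_1-y_2|^\beta,\qquad y_1,y_2\in Y,
\end{equation}
where $|\cdot|$ is the Euclidean norm. The ideal case is global Lipschitz
continuity, in which $\beta=1$ and $Y=\R^M$.

Del Aguila Pla, Neumayer, and Unser~\cite{PNU} proved \eqref{eq:holder} with
$\beta=1$ and $Y$ compact for $p\in(1,2)$, and with $\beta=1/(p-1)$ and
$Y=\R^M$ for $p\geq2$. Their constants diverge as $\lambda\to0$ and, for
$p<2$, as the solutions grow. They left open whether the bounds can be improved
for $p\neq2$.

We answer this question. Some structure on $E$ is needed
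(Example~\ref{ex:tight}), and it suffices that $E$ be strongly convex with a
Lipschitz dependence on the data, or a sum of convex functions of the
residuals. Our main result is that $S$ is then globally Lipschitz for
$p\in(1,2)$, for every $\bnu$ and uniformly in $\lambda$
(Theorem~\ref{th:lip}). For $p>2$, we find the optimal exponent $\beta=2/p$
(Theorem~\ref{th:holder}). We also locate a second change of behavior, at
$p=(3+\sqrt5)/2$ (Theorem~\ref{th:threshold}), and determine exactly for which
$p$ low-pass Fourier measurements give Lipschitz stability
(Corollary~\ref{cor:fourier}).

\subsection{Related Work}

Since~\cite{PNU}, Lipschitz stability has been studied for piecewise-quadratic
ridge regularizers~\cite{NA} and, locally, for large classes of regularized
least-squares problems~\cite{CHNS,SHN}. These results concern
finite-dimensional images.

The work closest to ours is in approximation theory, because the stability of
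\eqref{eq:problem} is tied to that of the metric projection onto $\ker\bnu$.
The smoothness of metric projections was investigated by Holmes and
Kripke~\cite{HK}. In $(\R^N,\norm{\cdot}_p)$, projections onto
subspaces~\cite{BFLX} and polyhedra~\cite{FL} are Lipschitz, uniformly in $p$.
For finite $\Omega$, global Lipschitz continuity of regularized least squares
thus follows from known results, and our contribution concerns infinite
dimensions. There, Bj\"ornest{\aa}l~\cite{Bj} combined the moduli of convexity
and smoothness. For subspaces of $L_p$, this gives the local exponents $p/2$
for $p<2$ and $2/p$ for $p>2$. Our upper bounds for $p>2$ rest on the same
principle. What we add to it is that one fixed operator with two measurements
attains the exponent.

Borodin, Druzhinin, and Chesnokova~\cite{BDC} showed that, for $p\neq2$, the
projection onto a subspace of finite \emph{dimension} is Lipschitz exactly when
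its elements are supported on finitely many atoms. The subspaces that arise
here have finite \emph{codimension}. Those with a linear projection were
described in~\cite{Dr}. We find that all of them have a Lipschitz projection
when $p<2$, in contrast with~\cite{BDC}. We know of no earlier proof of this
fact or of the threshold $(3+\sqrt5)/2$. One of our tools,
Lemma~\ref{lem:glue}, is a block version of the sign argument behind the
Stewart--Todd bound on weighted pseudoinverses~\cite{St,To}.

\section{Variational Regularization With Finitely Many Measurements}

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space. The counting measure
gives the spaces $\ell_p$. All functions are real-valued, and $q=p/(p-1)$.
Throughout, $E(y,\cdot)\colon\R^M\to\R_+$ is convex for each $y$, and
\[
 \bnu(f)=\Bigl(\int_\Omega\nu_mf\dd\mu\Bigr)_{m=1}^M
\]
with linearly independent $\nu_1,\dots,\nu_M\in L_q(\Omega)$. We write
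$\bnu^*a=\sum_ma[m]\nu_m$, denote the range of $\bnu^*$ by $V$, and set
\[
 s=\min_{|a|=1}\norm{\bnu^*a}_q>0,\qquad B=\max_{|a|=1}\norm{\bnu^*a}_q.
\]
For $r>1$, let $g_r(t)=\operatorname{sign}(t)|t|^{r-1}$, so that $g_q$ is the
inverse of $g_p$. Define $G\colon\R^M\to L_p(\Omega)$ by
\[
 G(a)=g_q\circ(\bnu^*a).
\]
The following form of the representer theorem is standard
(\emph{cf.}~\cite[Theorem~1]{PNU}). Its proof is recalled in
Appendix~\ref{app:prelim}.

\begin{proposition}[Representation of Solutions]\label{prop:rep}
Problem \eqref{eq:problem} has a unique solution. A function $f$ is this
solution if and only if there is an $a\in\R^M$ with
\begin{equation}\label{eq:opt}
 f=G(a)\quad\text{and}\quad-\lambda p\,a\in\partial_2E(y,\bnu(f)),
\end{equation}
where $\partial_2$ is the subdifferential in the second argument. Moreover, a
function $f$ has minimal norm in $f+\ker\bnu$ if and only if $f\in G(\R^M)$.
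\end{proposition}

Let $\omega(x)=(\nu_1(x),\dots,\nu_M(x))$. All solutions vanish where
$\omega=0$, so we remove that set from $\Omega$. Let $S_0(z)$ be the function
of minimal norm with measurements $z$. By Proposition~\ref{prop:rep}, the
Lipschitz constant of $S_0$ is
\begin{equation}\label{eq:Lambda}
 \Lambda_p(\bnu)=\sup_{a_1\neq a_2}
 \frac{\norm{G(a_1)-G(a_2)}_p}{|\bnu(G(a_1)-G(a_2))|}\in(0,\infty].
\end{equation}
This quantity involves neither $E$ nor $\lambda$.

\subsection{Known Stability Bounds}

Suppose that $E(y,\cdot)$ is strictly convex and differentiable, and that
$y\mapsto\bnu^*\nabla_2E(y,z)$ is $K_p$-Lipschitz into $L_q(\Omega)$ for every
$z$. For $p\geq2$, it is proved in~\cite{PNU} that
\begin{equation}\label{eq:old1}
 \norm{f_{y_1}-f_{y_2}}_p\leq
 \Bigl(\frac{2^{p-2}K_p}{\lambda p}\,|y_1-y_2|\Bigr)^{\frac1{p-1}}.
\end{equation}
For $p\in(1,2)$, suppose also that $E(\cdot,z)$ is continuous for some $z$.
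Then, the solutions for data in a compact set $Y$ have norm at most some
$r_p(Y)$, and the bound of~\cite{PNU} on $Y$ is
\begin{equation}\label{eq:old2}
 \norm{f_{y_1}-f_{y_2}}_p\leq
 \frac{(2r_p(Y))^{2-p}K_p}{\lambda p(p-1)}\,|y_1-y_2|.
\end{equation}

\subsection{Role of the Data-Fidelity Term}

Those hypotheses alone allow neither a better exponent in \eqref{eq:old1} nor
a global version of \eqref{eq:old2}.

\begin{example}[Tightness for General $E$]\label{ex:tight}
Let $\Omega$ be a point of unit mass, $M=1$, $\bnu(f)=f$, and
$E(y,z)=\varepsilon|z|^p-yz+c|y|^q$ with $\varepsilon>0$. By Young's
inequality, $E\geq0$ for large $c$. The hypotheses above hold with $K_p=1$, and
$f_y=g_q\bigl(y/(p(\lambda+\varepsilon))\bigr)$. For $p<2$, this grows
superlinearly, so it is not globally Lipschitz. For $p\geq2$ and $y_2=-y_1$,
\eqref{eq:old1} becomes an equality when $\lambda$ is replaced by
$\lambda+\varepsilon$.
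\end{example}

\section{Stability of Reconstructions}\label{sec:results}

We work under one of the following two assumptions.
\begin{enumerate}[({A}1)]
 \item For each $y$, the function $E(y,\cdot)$ is differentiable and
 $\alpha$-strongly convex, with $\alpha>0$. For each $z$, the map
 $y\mapsto\nabla_2E(y,z)$ is $K$-Lipschitz.
 \item There are convex functions $\phi_m\colon\R\to\R_+$ such that
 $E(y,z)=\sum_m\phi_m(y[m]-z[m])$.
\end{enumerate}
The least-squares term $E(y,z)=\frac12|y-z|^2$ satisfies both, with
$\alpha=K=1$. Assumption (A2) also admits the Huber and $\ell_1$ losses, which
are not covered by~\cite{PNU}. Table~\ref{tab:results} summarizes the results.
Their proofs are in Section~\ref{sec:proofs}.

\begin{table}
\caption{Stability under (A1) or (A2). H\"older bounds under (A2) are local.
The characterizations refer to least squares.}\label{tab:results}
\centering
\renewcommand{\arraystretch}{1.3}
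\begin{tabular}{l|m{.095\textwidth}|m{.21\textwidth}}
\hline\hline
 & Bounds of \cite{PNU} & This paper\\\hline
$1<p<2$ & locally Lipschitz & globally Lipschitz, uniformly in $\lambda$\\\hline
$2<p<\frac{3+\sqrt5}2$ & $\beta=\frac1{p-1}$ & $\beta=2/p$, optimal; Lipschitz
for some $\bnu$ with infinitely many directions\\\hline
$p\geq\frac{3+\sqrt5}2$ & $\beta=\frac1{p-1}$ & $\beta=2/p$, optimal; Lipschitz
exactly when $\bnu$ has finitely many directions\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Sharp H\"older Continuity for $p\in(2,\infty)$}

\begin{theorem}[Optimal H\"older Exponent, $p>2$]\label{th:holder}
Let $p>2$ and $y_1,y_2\in\R^M$.
\begin{enumerate}[(i)]
\item Under (A1),
\[
 \norm{f_{y_1}-f_{y_2}}_p\leq
 \Bigl(\frac{2^{p-4}K^2}{\alpha\lambda p}\Bigr)^{\frac1p}|y_1-y_2|^{\frac2p}.
\]
\item Under (A2), with $R=\max_i\norm{f_{y_i}}_p$,
\[
 \norm{f_{y_1}-f_{y_2}}_p\leq3R^{1-\frac2p}s^{-\frac2p}|y_1-y_2|^{\frac2p}.
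\]
\item Let $L_p(\Omega)$ be infinite-dimensional and $M\geq2$. There is an
operator $\bnu$ with the following property. For least squares and every
$\lambda>0$, there are $c>0$ and bounded sequences $(y_n)$, $(y_n')$ with
$0<|y_n-y_n'|\to0$ and
\[
 \norm{f_{y_n}-f_{y_n'}}_p\geq c\,|y_n-y_n'|^{\frac2p}.
\]
\end{enumerate}
\end{theorem}

Since $2/p>1/(p-1)$, this improves on \eqref{eq:old1} for small perturbations.
Part (iii) excludes even a modulus of continuity $o(t^{2/p})$ that is allowed
to depend on the operator.

\subsection{Global Lipschitz Continuity for $p\in(1,2)$}

\begin{theorem}[Global Lipschitz Continuity, $1<p<2$]\label{th:lip}
Let $p\in(1,2)$. For every measurement operator $\bnu$, it holds that
$\Lambda_p(\bnu)<\infty$. Moreover, for all $\lambda>0$ and all
$y_1,y_2\in\R^M$,
\begin{equation}\label{eq:main}
 \norm{f_{y_1}-f_{y_2}}_p\leq C\,|y_1-y_2|.
\end{equation}
Under (A1), one can take $C=\Lambda_p(\bnu)K/\alpha$. Under (A2), one can take
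a constant $C$ that depends only on $p$ and $\bnu$, and not on the functions
$\phi_m$.
\end{theorem}

Thus, both $r_p(Y)$ and $1/\lambda$ disappear from \eqref{eq:old2}. Explicit
constants are given in \eqref{eq:const1} and \eqref{eq:const2}. They simplify
if $\bnu$ is \emph{nonvanishing}, by which we mean that each nonzero $u\in V$
is nonzero almost everywhere. Fourier measurements on an interval are an
example. In that case, $\Lambda_p(\bnu)\leq1/(\kappa s)$, where
\[
 \kappa=\min\Bigl\{\int_\Omega|u|^{q-2}v^2\dd\mu:
 u,v\in V,\ \norm u_q=\norm v_q=1\Bigr\}.
\]

Every proper closed subspace of finite codimension is the kernel of some
$\bnu$, and the metric projection onto it is $f\mapsto f-S_0(\bnu(f))$. This
gives the following consequence.

\begin{corollary}[Metric Projections]
For $p\in(1,2)$, the metric projection onto any closed subspace of finite
codimension in $L_p(\Omega)$ is globally Lipschitz.
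\end{corollary}

The constant cannot be bounded in terms of $p$, $M$, $s$, and $B$ alone. For
this reason, the proof has to use more than the convexity and smoothness of the
norm.

\begin{example}[Dependence on the Operator]
On $(\R^3,\norm\cdot_p)$ with $p<2$, let $\nu_1=(1,0,\varepsilon)$ and
$\nu_2=(0,1,\varepsilon)$ with $\varepsilon>0$. As $t\to0$,
\[
 t^{-1}\bigl(G(1,t)-G(1,0)\bigr)\to\bigl(0,0,(q-1)\varepsilon^{q-1}\bigr).
\]
Hence, $\Lambda_p(\bnu)\geq1/(\sqrt2\,\varepsilon)$, although $s$ and $B$ have
finite positive limits as $\varepsilon\to0$.
\end{example}

\subsection{$L_p$-Regularized Least Squares}

In this subsection, $E(y,z)=\frac12|y-z|^2$. The best Lipschitz constant can
then be identified.

\begin{proposition}[Exact Lipschitz Constant]\label{prop:exact}
Let $p\neq2$. For every $\lambda>0$, the Lipschitz constant of $S$ on $\R^M$
equals $\Lambda_p(\bnu)$. If $p>2$, so does its Lipschitz constant on any
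neighborhood of the origin.
\end{proposition}

In contrast with $p=2$, stronger regularization does not reduce the worst-case
sensitivity. It remains to decide when $\Lambda_p(\bnu)$ is finite for $p>2$.
Let $\rho$ be the image of the measure $|\omega|^q\dd\mu$ under
$x\mapsto\omega(x)/|\omega(x)|$. It is a finite measure on the unit sphere of
$\R^M$. Define
\[
 P(a)=\int|\ip a\xi|^{q-p}\dd\rho(\xi),\quad\text{with }0^{q-p}=\infty.
\]
We say that $\bnu$ has \emph{finitely many directions} if $\rho$ has finite
support. All solutions then lie in one finite-dimensional space. In $\ell_p$,
the condition means that the columns of $\bnu$ lie on finitely many lines.

\begin{theorem}[Lipschitz Continuity, $p>2$]\label{th:threshold}
Let $p>2$.
\begin{enumerate}[(i)]
\item If $\bnu$ has finitely many directions, then $S$ is globally Lipschitz.
\item Suppose that $p\geq(3+\sqrt5)/2$, or that $L_p(\Omega)=\ell_p$. If $S$ is
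locally Lipschitz, then $\bnu$ has finitely many directions.
\item If $\bnu$ is nonvanishing, then $S$ is Lipschitz if and only if
$\sup_{|a|=1}P(a)<\infty$.
\end{enumerate}
\end{theorem}

Part (i) is essentially the finite-dimensional theorem of~\cite{BFLX}. We
include it to complete the characterization.

\begin{corollary}[Moments and Fourier Measurements]\label{cor:fourier}
Let $M\geq2$ and let $\mu$ be the Lebesgue measure. Let $V$ consist either of
the polynomials of degree at most $M-1$ on $[0,1]$ or, for odd $M$, of the
trigonometric polynomials of degree at most $(M-1)/2$ on $[0,2\pi]$. For
$p\in(1,\infty)$, the map $S$ is Lipschitz if and only if
\[
 (M-1)\,p\,(p-2)<p-1.
\]
\end{corollary}

For $M=2$, this condition reads $p<(3+\sqrt5)/2$. Since $\omega(x)=(1,x)$ has
infinitely many directions, the threshold in Theorem~\ref{th:threshold}(ii)
cannot be lowered.

\section{Mathematical Formalization}\label{sec:proofs}

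Given $a_1,a_2\in\R^M$, we use the notation
\begin{gather*}
 b=a_1-a_2,\qquad u_i=\bnu^*a_i,\qquad v=\bnu^*b,\\
 F=G(a_1)-G(a_2),\qquad D=\ip{\bnu(F)}b=\int_\Omega Fv\dd\mu.
\end{gather*}
Because $g_q$ is strictly increasing, $F$ and $v$ have the same sign at every
point. In particular, $D>0$ if $b\neq0$.

To prove Theorem~\ref{th:lip}, we split $\Omega$ into finitely many pieces on
which $F$ and $v$ saturate H\"older's inequality up to a fixed factor
(Section~\ref{sec:growth}). The sizes of $v$ on these pieces can be very
different. Section~\ref{sec:abstract} shows that their contributions to
$\bnu(F)$ still cannot cancel.

\subsection{Abstract Bound on Cancellation}\label{sec:abstract}

Let $N_1,\dots,N_J$ be nonzero seminorms on $\R^M$ with $N_j(c)\leq B|c|$. For
$I\subset\{1,\dots,J\}$, let $Z_I$ be the subspace on which all $N_j$ with
$j\in I$ vanish, so that $Z_\emptyset=\R^M$. Set
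\begin{equation}\label{eq:sigma}
 \sigma=\min_{I\neq\emptyset}\ \min_{c\perp Z_I,\,|c|=1}\ \max_{j\in I}N_j(c).
\end{equation}
By compactness, $\sigma>0$.

\begin{lemma}[No Cancellation]\label{lem:glue}
Let $\theta>0$, $h_1,\dots,h_J\geq0$, and $b,z_1,\dots,z_J\in\R^M$. Assume the
following.
\begin{enumerate}[({B}1)]
\item For all $j$ and all $c\in\R^M$, $|\ip{z_j}c|\leq h_jN_j(c)$.
\item If $h_j>0$, then $N_j(b)>0$ and $\ip{z_j}b\geq\theta h_jN_j(b)$.
\end{enumerate}
Then, with $z=\sum_jz_j$,
\[
 \sum_{j=1}^Jh_j\leq\frac1B
 \Bigl[\Bigl(1+\frac B{\theta\sigma}\Bigr)^{\min\{J,M\}}-1\Bigr]|z|.
\]
\end{lemma}

\begin{proof}
We construct sets $I_0\supset I_1\supset\cdots$, starting from
$I_0=\{j:h_j>0\}$. Write $H_k=\sum_{j\notin I_k}h_j$, so that $H_0=0$.

Suppose that $I_k\neq\emptyset$, and let $c$ be the orthogonal projection of
$b$ onto $Z_{I_k}^\perp$. For $j\in I_k$, we have $N_j(b-c)=0$. Therefore,
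$N_j(c)=N_j(b)>0$ and, by (B1), $\ip{z_j}c=\ip{z_j}b$. In particular, $c\neq0$.
Define
\[
 I_{k+1}=\{j\in I_k:N_j(c)<\sigma|c|\}.
\]
The inclusion $Z_{I_k}\subset Z_{I_{k+1}}$ is strict. Otherwise, the nonzero
vector $c$ would be orthogonal to $Z_{I_{k+1}}$, the set $I_{k+1}$ would be
nonempty, and \eqref{eq:sigma} would give a $j\in I_{k+1}$ with
$N_j(c)\geq\sigma|c|$. Consequently, $I_n=\emptyset$ for some
$n\leq\min\{J,M\}$.

At step $k$, we use (B2) for $j\in I_k$ and (B1) for $j\notin I_k$ to get
\begin{align*}
 |z||c|\geq\ip zc&\geq\theta\sum_{j\in I_k}h_jN_j(c)-B|c|H_k\\
 &\geq\theta\sigma|c|(H_{k+1}-H_k)-B|c|H_k.
\end{align*}
After division by $|c|$, this yields
\[
 |z|+BH_{k+1}\leq\Bigl(1+\frac B{\theta\sigma}\Bigr)(|z|+BH_k).
\]
Since $H_n=\sum_jh_j$, the claim follows by iteration.
\end{proof}

\subsection{Growth of the Inverse Gradient of $L_p$ Regularizers}
\label{sec:growth}

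\begin{definition}[Overlap Set]
A set $A\subset\Omega$ of positive measure is an overlap set if the product of
any two nonzero elements of $V|_A\subset L_q(A)$ is nonzero on a set of
positive measure.
\end{definition}

\begin{lemma}[Finite Decomposition]\label{lem:split}
The domain $\Omega$ is a disjoint union of at most $2^{M-1}$ overlap sets.
\end{lemma}

\begin{proof}
Let $A$ have positive measure and let $d=\dim V|_A$. Then, $d\geq1$ because
$\omega\neq0$. We show by induction on $d$ that $A$ splits into at most
$2^{d-1}$ overlap sets. There is nothing to prove if $A$ is an overlap set,
which is always the case for $d=1$. Otherwise, choose nonzero $u,u'\in V|_A$
with $uu'=0$ almost everywhere. Let $A_1=A\cap\{u=0\}$ and
$A_2=A\setminus A_1$. Both sets have positive measure. Since $u$ vanishes on
$A_1$ and $u'$ vanishes on $A_2$, we have $\dim V|_{A_i}\leq d-1$. The
induction hypothesis applies to both.
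\end{proof}

\begin{lemma}[Alignment for $p<2$]\label{lem:align}
Let $p\in(1,2)$ and let $A$ be an overlap set. Let $\kappa(A)$ be the minimum
of $\int_A|u|^{q-2}|u'|^2\dd\mu$ over all $u,u'$ in the unit sphere of $V|_A$.
Then, $\kappa(A)\in(0,1]$ and, for all $a_1,a_2$,
\begin{equation}\label{eq:align}
 \int_AFv\dd\mu\geq\kappa(A)\norm F_{L_p(A)}\norm v_{L_q(A)}.
\end{equation}
\end{lemma}

\begin{proof}
Here, $q>2$. The integral that defines $\kappa(A)$ is therefore continuous in
$(u,u')$, by dominated convergence. It is positive because $A$ is an overlap
set, and at most $1$ by H\"older's inequality. The unit sphere of $V|_A$ is
compact, so $\kappa(A)\in(0,1]$.

Let $T=(q-1)\int_0^1\norm{u_2+tv}_{L_q(A)}^{q-2}\dd t$. Pointwise,
\[
 F=(q-1)\int_0^1|u_2+tv|^{q-2}\,v\dd t.
\]
Since $1/p=(q-2)/q+1/q$, the inequalities of Minkowski and H\"older give
$\norm F_{L_p(A)}\leq T\norm v_{L_q(A)}$. Since $u_2+tv\in V$, the definition
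of $\kappa(A)$ gives $\int_AFv\dd\mu\geq\kappa(A)T\norm v_{L_q(A)}^2$. These
two bounds imply \eqref{eq:align}.
\end{proof}

For $p>2$, we need three standard estimates. The first two also underlie the
proofs in~\cite{PNU}.

\begin{lemma}[Growth for $p>2$]
Let $p>2$ and $a_1\neq a_2$. Then,
\begin{align}
 D&\geq2^{2-p}\norm F_p^p,\label{eq:g1}\\
 D&\geq(q-1)(\norm{u_1}_q+\norm{u_2}_q)^{q-2}s^2|b|^2.\label{eq:g2}
\end{align}
Moreover, for real $t\neq0$ and $t'$,
\begin{equation}\label{eq:g3}
 |g_q(t')-g_q(t)|\leq2|t|^{q-2}|t'-t|.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:g1}, integrate the inequality
$(g_p(t)-g_p(t'))(t-t')\geq2^{2-p}|t-t'|^p$ \cite[Proposition~9]{PNU} with
$t=G(a_1)(x)$ and $t'=G(a_2)(x)$.

For \eqref{eq:g2}, let $w=|u_1|+|u_2|$. Since $q<2$ and
$g_q'(t)=(q-1)|t|^{q-2}$, we have $Fv\geq(q-1)w^{q-2}v^2$ where $w>0$.
H\"older's inequality with exponents $2/q$ and $2/(2-q)$ gives
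$\norm v_q^2\leq\norm w_q^{2-q}\int_{w>0}w^{q-2}v^2\dd\mu$. It remains to use
$\norm v_q\geq s|b|$ and the triangle inequality for $w$.

In \eqref{eq:g3}, we may take $t=1$ by homogeneity and oddness. If $t'\geq0$,
then $|g_q(t')-1|\leq|t'-1|$. If $t'<0$, then
$1+|t'|^{q-1}\leq2(1+|t'|)$.
\end{proof}

Finally, let $\Delta(\xi)=g_q(\ip{a_1}\xi)-g_q(\ip{a_2}\xi)$. Then,
$F=|\omega|^{q-1}\Delta(\omega/|\omega|)$, and hence
\begin{equation}\label{eq:sphere}
 \norm F_p=\norm\Delta_{L_p(\rho)},\qquad
 \bnu(F)=\int\Delta(\xi)\,\xi\dd\rho(\xi).
\end{equation}

\begin{lemma}[Necessary Condition for $p>2$]\label{lem:potential}
Let $p>2$ and $\Lambda=\Lambda_p(\bnu)<\infty$, and set $\eta=(2\Lambda)^{-q}$.
If $|a_0|=1$ and $\rho(a_0^\perp)<\eta$, then $P$ is bounded on a neighborhood
of $a_0$.
\end{lemma}

\begin{proof}
Choose $\varepsilon>0$ such that $W=\{\xi:|\ip{a_0}\xi|<2\varepsilon\}$ has
$\rho(W)\leq\eta$. Let $U$ be the open ball of radius $\varepsilon$ around
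$a_0$, and let $a_1,a_2\in U$. By \eqref{eq:sphere} and H\"older's inequality
on $W$,
\[
 \norm\Delta_{L_p(\rho)}\leq\Lambda\int|\Delta|\dd\rho
 \leq\tfrac12\norm\Delta_{L_p(\rho)}+\Lambda\int_{W^c}|\Delta|\dd\rho.
\]
For $\xi\notin W$ and $a\in U$, we have $|\ip a\xi|\geq\varepsilon$. The
mean-value theorem gives $|\Delta|\leq\varepsilon^{q-2}|b|$ on $W^c$. Thus,
$\norm\Delta_{L_p(\rho)}\leq C|b|$, with $C$ independent of $a_1,a_2\in U$.

Fix $a\in U$. Take $a_2=a$ and $a_1=a+t\mathbf e_m$, where $\mathbf e_m$ is the
$m$th coordinate vector, and let $t\downarrow0$. If $\xi[m]\neq0$, then
\[
 |\Delta(\xi)/t|^p\to(q-1)^p|\ip a\xi|^{q-p}|\xi[m]|^p,
\]
because $(q-2)p=q-p$. This includes the infinite limit when $\ip a\xi=0$. Apply
Fatou's lemma, sum over $m$, and use $\sum_m|\xi[m]|^p\geq M^{1-p/2}$. The
result is $(q-1)^pP(a)\leq M^{p/2}C^p$.
\end{proof}

\subsection{Proofs of the Main Statements}

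Given $y_1,y_2$, choose $a_1,a_2$ as in \eqref{eq:opt}, so that
$F=f_{y_1}-f_{y_2}$. Write $\delta=y_1-y_2$.

Under (A1), subtract the two optimality conditions and take the inner product
with $\bnu(F)$. Strong convexity and the Lipschitz bound give
\begin{equation}\label{eq:A1}
 \lambda pD+\alpha|\bnu(F)|^2\leq K|\delta||\bnu(F)|.
\end{equation}
Under (A2), let $r_i=y_i-\bnu(f_{y_i})$ and $d=r_1-r_2$. Condition
\eqref{eq:opt} says that $\lambda p\,a_i[m]\in\partial\phi_m(r_i[m])$.
Subdifferentials are monotone, so
\begin{equation}\label{eq:A2}
 \delta=\bnu(F)+d,\qquad b[m]\,d[m]\geq0\ \text{ for all }m.
\end{equation}
For least squares, \eqref{eq:opt} also shows that $G(a)$ is the solution for
the data
\begin{equation}\label{eq:ya}
 y(a)=\bnu(G(a))+\lambda p\,a.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:holder}]
In (i) and (ii), we may assume that $b\neq0$.

(i) By \eqref{eq:A1}, $\lambda pD\leq K^2|\delta|^2/(4\alpha)$. Combine this
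with \eqref{eq:g1}.

(ii) By \eqref{eq:A2}, $D\leq\ip\delta b\leq|\delta||b|$. We have
$\norm{u_i}_q\leq R^{p-1}$, $(p-1)(q-2)=2-p$, and $2^{q-2}\geq1/2$. Hence,
\eqref{eq:g2} gives $s^2|b|^2\leq2(p-1)R^{p-2}D$. It follows that
$D\leq2(p-1)R^{p-2}|\delta|^2/s^2$. By \eqref{eq:g1},
\[
 \norm F_p^p\leq2^{p-1}(p-1)R^{p-2}|\delta|^2/s^2.
\]
The claim follows because $2p^{1/p}<3$.

(iii) As $L_p(\Omega)$ is infinite-dimensional, there are infinitely many
nonnegative functions of unit $L_q$ norm with disjoint supports. Use $M-2$ of
them as $\nu_3,\dots,\nu_M$, and let $e_1,e_2,\dots$ be further ones. Define
$w_k>0$ by $w_k^q=4^{-k(2-q)}$, and set
\[
 \nu_1=\sum_{k\geq1}w_ke_k,\qquad\nu_2=-\sum_{k\geq1}2^{-k}w_ke_k.
\]
For $n\geq1$, take $a_2=(2^{-n},1,0,\dots,0)$ and
$a_1=a_2+4^{-n}\mathbf e_1$. Then, $F=\sum_kd_k(w_ke_k)^{q-1}$, where
\[
 d_k=g_q(2^{-n}-2^{-k}+4^{-n})-g_q(2^{-n}-2^{-k})>0.
\]
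Since $d_n=4^{-n(q-1)}$, we have $\norm F_p^p\geq w_n^qd_n^p=4^{-2n}$ and
$w_n^qd_n=4^{-n}$. For $k\neq n$, we have $|2^{-n}-2^{-k}|\geq2^{-k-1}$, so
\eqref{eq:g3} gives $w_k^qd_k\leq2\cdot4^{-n}\,2^{(1-k)(2-q)}$. Therefore,
\[
 |\bnu(F)|\leq\sqrt2\sum_kw_k^qd_k\leq C_q4^{-n}.
\]
The data $y_n=y(a_1)$ and $y_n'=y(a_2)$ from \eqref{eq:ya} are bounded in $n$,
and they are distinct because $F\neq0$. They satisfy
$|y_n-y_n'|\leq(C_q+\lambda p)4^{-n}$, while $\norm F_p\geq(4^{-n})^{2/p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lip}]
Let $\Omega_1,\dots,\Omega_J$ be the overlap sets of Lemma~\ref{lem:split}. Set
\[
 \theta=\min_j\kappa(\Omega_j),\qquad N_j(c)=\norm{\bnu^*c}_{L_q(\Omega_j)},
\]
and define $\sigma$ by \eqref{eq:sigma}. These objects are fixed once $p$ and
$\bnu$ are given. For arbitrary $a_1,a_2$, let
\[
 h_j=\norm F_{L_p(\Omega_j)},\qquad z_j=\bnu(F\mathbf 1_{\Omega_j}).
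\]
Then, (B1) is H\"older's inequality. If $h_j>0$, then $v$ is not almost
everywhere zero on $\Omega_j$, so $N_j(b)>0$. The inequality in (B2) is
\eqref{eq:align}. Since $\norm F_p\leq\sum_jh_j$ and $\sum_jz_j=\bnu(F)$,
Lemma~\ref{lem:glue} yields
\begin{equation}\label{eq:const1}
 \Lambda_p(\bnu)\leq\frac1B
 \Bigl[\Bigl(1+\frac B{\theta\sigma}\Bigr)^{\min\{J,M\}}-1\Bigr]<\infty.
\end{equation}
For nonvanishing $\bnu$, one can take $J=1$. Then, $\sigma=s$ and the bound is
$1/(\kappa s)$.

Under (A1), \eqref{eq:A1} gives $|\bnu(F)|\leq(K/\alpha)|\delta|$, which proves
\eqref{eq:main}.

Under (A2), we treat the residuals as $M$ additional pieces. For
$m=1,\dots,M$, set
\[
 N_{J+m}(c)=B|c[m]|,\quad h_{J+m}=\frac{|d[m]|}B,\quad
 z_{J+m}=d[m]\mathbf e_m.
\]
Let $\sigma'$ be the constant \eqref{eq:sigma} of the $J+M$ seminorms. It does
not depend on $\lambda$, the data, or the $\phi_m$. Condition (B1) holds, and
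$\sum_{j\leq J+M}z_j=\delta$ by \eqref{eq:A2}.

Fix $\theta'\in(0,\theta)$. We claim that (B2) holds for $\theta'$ and
$b'=b+\varepsilon d$ when $\varepsilon>0$ is small. For $j\leq J$ with $h_j>0$,
the strict inequalities $N_j(b)>0$ and $\ip{z_j}b>\theta'h_jN_j(b)$ persist by
continuity. If $d[m]\neq0$, then $b'[m]d[m]>0$ by \eqref{eq:A2}, so
$\ip{z_{J+m}}{b'}=h_{J+m}N_{J+m}(b')>0$. As $\theta'<1$, this proves the claim.
Apply Lemma~\ref{lem:glue} and let $\theta'\to\theta$. We obtain
\eqref{eq:main} with
\begin{equation}\label{eq:const2}
 C=\frac1B\Bigl[\Bigl(1+\frac B{\theta\sigma'}\Bigr)^M-1\Bigr].
\end{equation}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
By \eqref{eq:A1}, $|\bnu(F)|\leq|\delta|$, so the Lipschitz constant is at most
$\Lambda_p(\bnu)$. Conversely, fix $a_1\neq a_2$. For $t>0$, we have
$G(ta)=t^{q-1}G(a)$. By \eqref{eq:ya}, the difference quotient of $S$ at
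$y(ta_1)$ and $y(ta_2)$ is
\[
 \frac{\norm F_p}{|\bnu(F)+\lambda p\,t^{2-q}b|}.
\]
It tends to $\norm F_p/|\bnu(F)|$ as $t\to\infty$ if $p<2$, and as $t\to0$ if
$p>2$. In the second case, both data vectors tend to the origin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
By Proposition~\ref{prop:exact}, local and global Lipschitz continuity are both
equivalent to $\Lambda_p(\bnu)<\infty$.

(i) Let $\{\xi_1,\dots,\xi_J\}$ be the support of $\rho$. Up to a null set, the
sets $\Omega_j=\{\omega/|\omega|=\xi_j\}$ partition $\Omega$. On $\Omega_j$, we
have $v=\ip b{\xi_j}|\omega|$ and $F=\Delta(\xi_j)|\omega|^{q-1}$, with
coefficients of the same sign. Hence, $\int_{\Omega_j}Fv\dd\mu=
\norm F_{L_p(\Omega_j)}\norm v_{L_q(\Omega_j)}$. The derivation of
\eqref{eq:const1} thus applies with $\theta=1$.

(ii) Suppose that $\Lambda_p(\bnu)<\infty$ and that the support of $\rho$ is
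infinite, which forces $M\geq2$. Let $\eta$ be as in
Lemma~\ref{lem:potential}. Since $\rho$ is finite, its support contains a point
$\xi_0$ with $\rho(\{\pm\xi_0\})<\eta$. In the case of $\ell_p$, the measure
$\rho$ has infinitely many atoms, and we choose $\xi_0$ among them.

For each unit vector $\xi\neq\pm\xi_0$, the set
$\{a\in\xi_0^\perp:\ip a\xi=0\}$ is a proper subspace of $\xi_0^\perp$, and so
it is Lebesgue-null in $\xi_0^\perp$. By Fubini's theorem, there is a unit
vector $a_0\perp\xi_0$ with $\rho(a_0^\perp)=\rho(\{\pm\xi_0\})<\eta$. By
Lemma~\ref{lem:potential}, $P$ is bounded near $a_0$.

If $\xi_0$ is an atom, then $P(a_0)=\infty$, a contradiction. This settles the
case of $\ell_p$.

Now, let $p\geq(3+\sqrt5)/2$. Since $p-q=p(p-2)/(p-1)$, this means that
$p-q\geq1$. For any $\varepsilon>0$, Tonelli's theorem shows that
$\int_{-\varepsilon}^\varepsilon P(a_0+t\xi_0)\dd t$ equals
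\[
 \int\!\!\int_{-\varepsilon}^\varepsilon
 |\ip{a_0}\xi+t\ip{\xi_0}\xi|^{q-p}\dd t\dd\rho(\xi).
\]
For $\xi$ near $\xi_0$, the affine function of $t$ has a zero in
$(-\varepsilon,\varepsilon)$, so the inner integral is infinite. Every
neighborhood of $\xi_0$ has positive $\rho$-measure. The double integral is
therefore infinite, which contradicts the boundedness of $P$ near $a_0$.

(iii) Here, $\rho(a^\perp)=0$ for all $a\neq0$. If $\Lambda_p(\bnu)<\infty$,
then $P$ is bounded on the unit sphere by Lemma~\ref{lem:potential} and
compactness. Conversely, let $P\leq P_0$ on the unit sphere, and let
$a_1\neq a_2$ with $|a_1|\geq|a_2|$. By \eqref{eq:g3} and \eqref{eq:sphere},
\[
 \norm F_p\leq2P_0^{1/p}|a_1|^{q-2}|b|.
\]
By \eqref{eq:g2},
\[
 |\bnu(F)|\geq D/|b|\geq(q-1)(2B|a_1|)^{q-2}s^2|b|.
\]
The quotient in \eqref{eq:Lambda} is thus bounded.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fourier}]
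For $p\leq2$, the condition holds, and $S$ is Lipschitz by
Theorem~\ref{th:lip} or by linearity. Let $p>2$, $n=M-1$, and $\gamma=p-q$.
The condition reads $n\gamma<1$. The operator is nonvanishing, and $|\omega|$
lies between two positive constants. By Theorem~\ref{th:threshold}(iii), we
must decide whether $\int_\Omega|u|^{-\gamma}\dd x$ is bounded over all
$u=\bnu^*a$ with $|a|=1$.

If $n\gamma\geq1$, the integral diverges for multiples of $x^n$ and of
$(1-\cos x)^{n/2}$, respectively.

Let $n\gamma<1$, and set $w(x)=x$ or $w(x)=\mathrm e^{\mathrm ix}$,
respectively. Then, $|u|=|Q\circ w|$ for a complex polynomial $Q$ of degree
$k\leq n$, with roots $\zeta_1,\dots,\zeta_k$. Write
\[
 |u|=c\prod_{j=1}^k\varphi_j,\qquad
 \varphi_j(x)=\frac{|w(x)-\zeta_j|}{1+|\zeta_j|}\leq1.
\]
Then, $c\geq\max|u|\geq c_0>0$, with $c_0$ independent of $a$. Hence,
$|u|^{-\gamma}\leq c_0^{-\gamma}(1+\sum_j\varphi_j^{-n\gamma})$. If
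$|\zeta_j|\geq2$, then $\varphi_j\geq1/3$. Otherwise,
$\varphi_j(x)\geq|w(x)-w(x_j)|/6$, where $w(x_j)$ is a point of $w(\Omega)$
nearest to $\zeta_j$. In both cases, $\int\varphi_j^{-n\gamma}\dd x$ is bounded
independently of $\zeta_j$.
\end{proof}

\section{Conclusions}

Under (A1) or (A2), $L_p$ regularization with $p\in(1,2)$ is globally
Lipschitz for any finite set of independent measurements, and the constant does
not deteriorate as $\lambda\to0$. For $p>2$, the best general exponent is
$2/p$. For least squares, we have characterized the operators with Lipschitz
stability in $\ell_p$ for all $p$, and in $L_p(\Omega)$ for all $p$ outside
$(2,(3+\sqrt5)/2)$. Inside that interval, our criterion for $L_p(\Omega)$ covers
only nonvanishing operators. We do not claim that the estimates
\eqref{eq:const1} and \eqref{eq:const2} are sharp. The growth of
$\Lambda_p(\bnu)$ with $M$ for specific imaging systems remains to be
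determined.

\appendices
\section{Mathematical Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Proposition~\ref{prop:rep}]
A finite convex function on $\R^M$ is continuous. The cost in
\eqref{eq:problem} is therefore continuous, strictly convex, and coercive on a
reflexive space, and it has a unique minimizer. The gradient of $\norm f_p^p$
is $p\,g_p\circ f$. By the sum and chain rules for continuous convex functions,
$f$ is the minimizer if and only if $\lambda p\,g_p\circ f=-\bnu^*e$ for some
$e\in\partial_2E(y,\bnu(f))$. With $a=-e/(\lambda p)$, this is \eqref{eq:opt}.

Likewise, $f$ has minimal norm in $f+\ker\bnu$ if and only if $g_p\circ f$
annihilates $\ker\bnu$. This means that $g_p\circ f\in V$, that is,
$f\in G(\R^M)$.
\end{proof}

\end{document}
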